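# An Asymptotically Optimal Adaptive Booster for Finite Samples and Small, Decaying Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the $t$-th hypothesis of a weak learner has edge at least $\gamma_t$. How many calls are needed to obtain a weighted vote that is correct on all $m$ training examples? The classical sufficient condition is $\sum_t\gamma_t^2>2\ln m$. We replace it by a threshold on a quantity $\Lambda$, the value of an explicit convex program, and give an algorithm, HoldBoost, that reaches the threshold without being told the edges.

Fix $\varepsilon>0$, let $m$ be large, and consider at most $m^{1-\varepsilon}$ calls with non-increasing $\gamma_t$. If $\Lambda\ge1+\varepsilon$, HoldBoost finds a consistent vote. If $\Lambda\le1-\varepsilon$ and the edges are small, no booster can guarantee one against a confidence-rated weak learner.

The saving can be polynomial. For $\gamma_t=\min\{1/2,a/\sqrt t\}$ we determine the optimal exponent for every $a>0$. At $a=\sqrt2$ the optimal number of calls is $m^{1/2+o(1)}$, whereas the bounds for AdaBoost and for cutting-plane methods are both $m^{1+o(1)}$.

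**Keywords:** boosting, adaptivity, Brownian motion, oracle complexity, Steiner point

## 1. Introduction

An adaptive boosting algorithm makes use of whatever accuracy its weak learner happens to deliver. Call the weighted correlation between a hypothesis and the labels its *edge*. After receiving hypotheses with edges $\gamma_1,\dots,\gamma_T$, AdaBoost misclassifies at most $m\exp(-\frac12\sum_t\gamma_t^2)$ of its $m$ training examples (Freund & Schapire, 1997; Schapire & Singer, 1999). Its vote is therefore consistent with the sample once

$$\sum_{t=1}^T\gamma_t^2>2\ln m.\tag{1}$$

Boost by majority (Freund, 1995) has the best possible error when all edges are equal and the number of examples is unlimited. It attains this error by giving up on examples that fall too far behind. Freund (2001) observed that real weak learners return ever smaller edges as boosting proceeds, and designed BrownBoost to combine giving up with adaptivity. A basic question remains: when the edges decay and the sample is finite, how early can a booster stop?

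It can stop much earlier than (1) suggests. For $T<m$ and $\gamma\in[0,\infty)^T$, define

$$\Lambda_m(\gamma)=\max\Big\{\sum_{t=1}^T\alpha_t\gamma_t\;:\;\alpha\ge0,\quad\sum_{t\le n}\alpha_t^2\le\frac1{2\ln(m/n)}\ \text{ for }n=1,\dots,T\Big\}.\tag{2}$$

If every $\ln(m/n)$ were replaced by $\ln m$, the condition $\Lambda_m(\gamma)>1$ would be (1). We prove two statements, for fixed $\varepsilon>0$, large $m$ and $T\le m^{1-\varepsilon}$.

* If $\gamma$ is non-increasing and $\Lambda_m(\gamma)\ge1+\varepsilon$, a single algorithm with no parameters finds a consistent vote within $T$ calls.
* If $\Lambda_m(\gamma)\le1-\varepsilon$ and the edges are small, some confidence-rated weak learner with these edges defeats every booster for $T$ calls, even one that knows $\gamma$. Here "small" means that no edge exceeds $1/2$ and at most $\delta\ln m$ of them exceed a constant $\delta=\delta(\varepsilon)$.

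Consider for instance $\gamma_t=\min\{1/2,a/\sqrt t\}$. Condition (1) asks for $m^{2/a^2+o(1)}$ calls, and a cutting-plane method (Vaidya, 1996) asks for $m^{1+o(1)}$. These are the best earlier guarantees that we know. The optimal number of calls is $m^{\theta(a)+o(1)}$, where

$$\theta(a)=\begin{cases}\dfrac2{2+a^2}&\text{if }a\ge\sqrt2,\\[2mm]1-\tfrac12e^{1-\sqrt2/a}&\text{if }0<a\le\sqrt2.\end{cases}\tag{3}$$

This exponent is smaller than $\min\{1,2/a^2\}$ for every $a$.

Earlier work on finite samples concerns a single edge or accuracy $\gamma$. Klein and Young (2015) show that order $\gamma^{-2}\ln m$ calls are necessary when $\gamma$ is not too small in terms of $m$. Grønlund, Larsen, and Mathiasen (2019) use the theorem of Spencer (1985) to thin a vote to $O(\gamma^{-2}\ln(2+m\gamma^2))$ hypotheses, but they first make order $\gamma^{-2}\ln m$ calls. Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) show that keeping all past oracle answers improves on mirror descent in certain geometries. Their rates are stated up to logarithmic factors. In our setting such factors cannot be ignored, because even a constant factor in (1) changes the exponent of the number of calls.

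Section 2 explains where (2) comes from and credits the ideas that we borrow. Section 3 fixes notation. Section 4 presents the algorithm and its guarantee, and Section 5 gives the matching lower bound. Section 6 evaluates the threshold. Sections 7 and 8 discuss computation and margins, and Section 9 lists open questions.

## 2. Derivation

This section is motivation only. No later proof depends on it.

Give hypothesis $t$ the coefficient $\alpha_t$. An example that gained exactly $\gamma_t$ from every hypothesis would finish with margin $\sum_t\alpha_t\gamma_t$. Call the amount by which an example lags behind this pace its *deficit*. In the Brownian picture of Freund (2001), the deficits after $n$ calls are spread like a Gaussian of variance $S_n=\sum_{t\le n}\alpha_t^2$. Place a barrier at deficit $1$. By call $n$, about $m\exp(-1/(2S_n))$ examples have reached it.

AdaBoost needs this number to stay below one. BrownBoost lets a prescribed fraction of the examples cross and accepts the errors. There is a third option. A vote over $n$ hypotheses has $n$ adjustable coefficients, so we may hope to *hold* nearly $n$ examples at the barrier at little cost to the others. The random walk of Lovett and Meka (2015) treats its tight constraints in this way. The requirement $m\exp(-1/(2S_n))\le n$ is exactly the constraint in (2). If no deficit exceeds $1$ and $\sum_t\alpha_t\gamma_t>1$, all margins are positive.

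Two difficulties arise. First, the best coefficients depend on edges that have not yet been seen. We therefore choose no coefficients until the end, as in totally corrective boosting (Warmuth, Liao, & Rätsch, 2006). We divide the run into epochs and control the Euclidean length of each example's vector of normalized deficits, one coordinate per epoch. This controls all choices of coefficients at once.

The potential used for this purpose is $e^{\xi^2/2}$, as in NormalHedge (Chaudhuri, Freund, & Hsu, 2009); see also Harvey et al. (2020). Our regularizer is of the root-logarithmic kind studied by Negrea et al. (2021). It solves $\psi\psi''=1$, the convex counterpart of the equation for the Gaussian isoperimetric function used by Bobkov (1997).

Second, the weak learner may spend its whole edge on the held examples. To limit this, we perturb the cost of those examples by Gaussian noise and average the resulting distributions. The average is a form of the Steiner point, which moves little along a nested sequence of convex sets (Bubeck et al., 2020). Martínez-Rubio and Guzmán (2026) use such movement bounds to count oracle calls. We need the bound only on the held coordinates.

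## 3. Preliminaries

The training set is $(x_1,y_1),\dots,(x_m,y_m)$, with $y_i\in\{-1,+1\}$. We write $\ell=\ln m$, and $\Delta$ for the set of probability vectors in $\mathbb R^m$.

On call $t$ the booster submits $p_t\in\Delta$ and receives a confidence-rated hypothesis $h_t$ with values in $[-1,1]$. Put $z_t(i)=y_ih_t(x_i)$. The edge of $h_t$ is $z_t\cdot p_t$. The weak learner has *profile* $\gamma$ if it always achieves $z_t\cdot p_t\ge\gamma_t$. It may depend on the entire history.

A vote $\sum_t\alpha_th_t$ is *consistent* if $\sum_t\alpha_tz_t(i)>0$ for every $i$. Let $K_0=\Delta$ and

$$K_t=\{w\in\Delta: z_s\cdot w\le0\text{ for all }s\le t\}.$$

By the minimax theorem, $K_t$ is empty exactly when some convex combination of $h_1,\dots,h_t$ is consistent. Linear programming then finds one.

Let $\phi(\xi)=\int_0^\xi e^{s^2/2}\,ds$, an increasing bijection of $\mathbb R$. Define $\psi$ by $\psi(\phi(\xi))=e^{\xi^2/2}$. Differentiation gives

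$$\psi'(\phi(\xi))=\xi,\qquad\psi\psi''=1.$$

For a positive vector $q\in\Delta$ and a set $A$ of held examples, define

$$R(w)=\sum_{i\notin A}q(i)\,\psi\!\left(\frac{w(i)}{q(i)}\right)+\sum_{i\in A}q(i).\tag{4}$$

**Lemma 1.** *Let $w\in\Delta$ and $\xi=\nabla R(w)$.*

1. *The vector $\xi$ is non-negative and vanishes on $A$, and $R(w)=\sum_iq(i)e^{\xi(i)^2/2}\ge1$.*
2. *The second derivative of $R^2/2$ at $w$ in any direction $d$ is at least $\big(\sum_{i\notin A}|d(i)|\big)^2$.*
3. *If $w$ minimizes $R$ over a convex set $K\subseteq\Delta$, then $\xi\cdot w'\ge R(w)-1$ for all $w'\in K$.*

**Proof:** For $i\notin A$ we have $w(i)=q(i)\phi(\xi(i))$, which gives part 1.

For part 2, put $c_i=q(i)\psi(w(i)/q(i))$. Since $\psi''=1/\psi$, the second derivative is

$$(\xi\cdot d)^2+R(w)\sum_{i\notin A}\frac{d(i)^2}{c_i}.$$

As $R(w)\ge\sum_{i\notin A}c_i$, the claim follows from the Cauchy–Schwarz inequality.

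For part 3, note that $s\phi(s)\ge\int_0^sre^{r^2/2}\,dr=e^{s^2/2}-1$ for $s\ge0$. First-order optimality then gives

$$\xi\cdot w'\ge\xi\cdot w=\sum_iq(i)\,\xi(i)\,\phi(\xi(i))\ge R(w)-1.\qquad\square$$

## 4. The algorithm

HoldBoost is shown in figure 1. It maintains a reference distribution $q$ and a held set $A$, which change only at the end of an epoch. An example is held when its reference weight is large. The weight that $w$ gives to a held example is not charged by $R$.

---

**Inputs:** a training set of $m$ examples and a weak learning algorithm **WeakLearn**.

**Initialize** $q(i)=1/m$ for all $i$, and $A=\emptyset$. Throughout, $R$ is defined by (4) with the current $q$ and $A$.

**Do for** $t=1,2,\dots$

1. For $g\in\mathbb R^m$, let $w(g)$ minimize over $K_{t-1}$ the function
$$F_g(w)=\tfrac12R(w)^2-\frac1{\sqrt\ell}\sum_{i\in A}g(i)w(i).$$
2. Call **WeakLearn** with $p_t=\mathbb E\,w(g)$, where $g$ is a standard Gaussian vector.
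3. If $K_t=\emptyset$, **output** a consistent convex combination of $h_1,\dots,h_t$ and stop.
4. Let $w^\circ$ minimize $R$ over $K_t$. Put $\rho=R(w^\circ)$ and $\xi=\nabla R(w^\circ)$.
5. If $\rho\ge\ell^{1/4}$, end the epoch: set $q(i)\leftarrow q(i)e^{\xi(i)^2/2}/\rho$ for all $i$, and then set $A\leftarrow\{i:q(i)\ge\ell^5/t\}$.

---

*Figure 1.* Algorithm HoldBoost.

The minimizer in step 1 is unique for almost every $g$, as Appendix A shows. By Lemma 1, $q$ remains a probability vector. In particular, step 5 holds at most $t/\ell^5$ examples.

**Theorem 2.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $T<m$. Suppose that the weak learner has a profile $\gamma_1,\dots,\gamma_T$ satisfying $0\le\gamma_t\le2\sqrt{\ell/t}$ and*

$$\Lambda_m(\gamma)>1+\frac{4\ell^{7/8}}{\ln(m/T)}.$$

*Then HoldBoost outputs a consistent convex combination within $T$ calls. The same holds if each submitted $p_t\in\Delta$ only satisfies $\|p_t-\mathbb E\,w(g)\|_1\le1/m$.*

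A profile is a lower bound, so the actual edges may be larger than $2\sqrt{\ell/t}$. For non-increasing profiles the cap can be dropped.

**Corollary 3.** *Fix $\varepsilon>0$ and let $m$ be sufficiently large in terms of $\varepsilon$. If $T\le m^{1-\varepsilon}$ and the weak learner has a profile $\gamma_1\ge\dots\ge\gamma_T\ge0$ with $\Lambda_m(\gamma)\ge1+\varepsilon$, then HoldBoost stops within $T$ calls.*

**Proof:** If $\gamma_t\le2\sqrt{\ell/t}$ for all $t$, apply Theorem 2. Otherwise $\gamma_n>2\sqrt{\ell/n}$ for some $n$. The constant sequence $\gamma'$ of length $n$ and value $2\sqrt{\ell/n}$ is then a profile that obeys the cap. It has $\Lambda_m(\gamma')\ge\|\gamma'\|_2/\sqrt{2\ell}=\sqrt2$, so Theorem 2 applies to it. □

To prove the theorem, suppose that the algorithm has not stopped after $T$ calls, and fix $w^*\in K_T$. All estimates below assume that $\ell$ exceeds a suitable absolute constant.

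The $T$ calls fall into epochs $1,\dots,J$, the last of which is cut off at call $T$. Let $n_j$ be the number of calls made before epoch $j$, and let $q_j,A_j,R_j$ be the objects in force during it. Let $\rho_j$ and $\xi_j$ be the values computed in step 4 after its last call. Define $q_{J+1}$ by the update in step 5, whether or not that step was executed. Then

$$q_{j+1}(i)=\frac{\exp\big(\frac12\sum_{k\le j}\xi_k(i)^2\big)}{m\,\rho_1\cdots\rho_j}.\tag{5}$$

Since $w^*$ lies in every $K_t$, Lemma 1 gives

$$\xi_j\cdot w^*\ge\rho_j-1\ge0.\tag{6}$$

**Lemma 4.** *Let $\Gamma=\sum_j\ln\rho_j$. Then $J\le13\sqrt\ell$ and $\Gamma\le7\ell^{3/4}$. Moreover, $\rho_j\le2\sqrt\ell$ and $\xi_j(i)\le2\sqrt\ell$ for all $i,j$.*

**Proof:** Since $q_{J+1}(i)\le1$, Eq. (5) gives $\sum_j\xi_j(i)^2\le2\ell+2\Gamma$ for every $i$. Put $S=\sum_j(\rho_j-1)^2$. By (6) and Jensen's inequality,

$$S\le\sum_iw^*(i)\sum_j\xi_j(i)^2\le2\ell+2\Gamma.$$

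For $j<J$ we have $\rho_j-1\ge\ell^{1/4}/2$, and hence $\ln\rho_j\le\rho_j-1\le2\ell^{-1/4}(\rho_j-1)^2$. Also $\ln\rho_J\le\sqrt S$. Thus $\Gamma\le2\ell^{-1/4}S+\sqrt S$.

Together these inequalities force $S\le3\ell$, and therefore $\Gamma\le7\ell^{3/4}$. The other claims follow from $(J-1)\sqrt\ell/4\le S$, from $\rho_j\le1+\sqrt S$, and from $\xi_j(i)^2\le2\ell+2\Gamma$. □

The next lemma says that holding examples costs only an additive constant in each epoch.

**Lemma 5.** *If call $u$ belongs to epoch $j$, then*

$$\sum_{t=n_j+1}^u\gamma_t^2\le\Big(\min_{K_u}R_j\Big)^2+44.$$

**Proof:** See Appendix A. □

**Proof of Theorem 2:** Put $\varepsilon=\ln(m/T)/\ell\in(0,1]$, and let $\alpha$ be feasible in (2). We show that $\alpha\cdot\gamma\le1+4\ell^{-1/8}/\varepsilon$, which contradicts the hypothesis.

Let $a_j$ and $e_j$ be the Euclidean norms of $\alpha$ and $\gamma$ restricted to epoch $j$. Then

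$$\alpha\cdot\gamma\le\sum_ja_je_j,\qquad\sum_ja_j^2\le\frac1{2\varepsilon\ell}.$$

We have two bounds on $e_j$. Lemma 5 and (6) give

$$e_j\le\rho_j+7\le\xi_j\cdot w^*+8.$$

Next, if the epoch has more than one call, the test in step 5 failed after its penultimate call. Applying Lemma 5 at that call, and using $\gamma_t\le1$ for the last call, gives $e_j^2\le\sqrt\ell+45$. This also holds for an epoch with one call. Hence $e_j\le2\ell^{1/4}$.

Put $b_j=\min\{a_j,\ell^{-5/8}\}$, so that $a_j-b_j\le\ell^{5/8}a_j^2$. Use the first bound for $b_je_j$ and the second for $(a_j-b_j)e_j$. Since $J\le13\sqrt\ell$,

$$\begin{aligned}\alpha\cdot\gamma&\le\sum_jb_j\,\xi_j\cdot w^*+8\sum_ja_j+2\ell^{7/8}\sum_ja_j^2\\&\le\max_i\sum_jb_j\xi_j(i)+\frac{21\ell^{-1/4}+\ell^{-1/8}}{\varepsilon}.\end{aligned}\tag{7}$$

Fix an example $i$, and let $\tau$ be the last epoch in which it is not held. Such an epoch exists because $A_1=\emptyset$. We split $\sum_jb_j\xi_j(i)$ at $\tau$.

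The terms with $j>\tau$ vanish by Lemma 1. The term $j=\tau$ is at most $\ell^{-5/8}\cdot2\sqrt\ell=2\ell^{-1/8}$. If $\tau\ge2$, then $q_\tau(i)<\ell^5/n_\tau$, so (5) and Lemma 4 give

$$\frac12\sum_{j<\tau}\xi_j(i)^2\le\ln\frac m{n_\tau}+5\ln\ell+\Gamma\le\ln\frac m{n_\tau}+8\ell^{3/4}.$$

The constraint of (2) at $n=n_\tau$ gives $\sum_{j<\tau}b_j^2\le1/(2\ln(m/n_\tau))$. By Cauchy–Schwarz and $\ln(m/n_\tau)\ge\varepsilon\ell$,

$$\sum_{j<\tau}b_j\xi_j(i)\le\Big(1+\frac{8\ell^{3/4}}{\ln(m/n_\tau)}\Big)^{1/2}\le1+\frac{4\ell^{-1/4}}\varepsilon.$$

Substituting in (7), we obtain

$$\alpha\cdot\gamma\le1+\frac{3\ell^{-1/8}+25\ell^{-1/4}}\varepsilon\le1+\frac{4\ell^{-1/8}}\varepsilon.\qquad\square$$

## 5. HoldBoost is asymptotically optimal

For small edges the threshold $\Lambda_m(\gamma)=1$ cannot be lowered. This direction needs no monotonicity.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $m_1$ with the following property. Let $m\ge m_1$ and $T\le m^{1-\varepsilon}$. Let $\gamma\in[0,1/2]^T$ have at most $\delta\ln m$ entries larger than $\delta$, and suppose that $\Lambda_m(\gamma)\le1-\varepsilon$.*

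*Then there are a training set of size $m$ and a confidence-rated weak learner with profile $\gamma$ such that, whatever distributions are submitted, no real linear combination of $h_1,\dots,h_T$ is consistent.*

**Proof:** See Appendix B. □

The theorem covers boosters that are randomized, know $\gamma$, have unlimited computing time, or use negative coefficients. Where both Corollary 3 and Theorem 6 apply, none of these advantages moves the threshold.

## 6. Computing the value of $\Lambda$

Write $N(m)$ for the least number of calls with which some booster guarantees a consistent vote on $m$ examples, against every confidence-rated weak learner with a given profile.

**Corollary 7.** *Fix $a>0$ and let $\gamma_t=\min\{1/2,a/\sqrt t\}$. Then $N(m)=m^{\theta(a)+o(1)}$, with $\theta(a)$ as in (3). HoldBoost attains this bound without knowing $a$.*

**Proof:** See Appendix C. □

The two cases of (3) reflect which constraints of (2) bind. For $a\ge\sqrt2$ only the last one does. The booster can then stop when AdaBoost's bound on the number of mistakes falls to roughly the number of calls made. For $a<\sqrt2$, all the constraints with $\sqrt m\le n\le T$ bind, and that simple rule is too optimistic.

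For a constant edge $\gamma$ and $T\le m/e$, equal coefficients are optimal, because $n\ln(m/n)$ increases on $[1,T]$. Thus $\Lambda_m=\gamma\sqrt{T/(2\ln(m/T))}$. When $\gamma=m^{-b}$ with $0<b<1/2$, the saving over (1) is the factor $1-2b+o(1)$. The polynomial saving in Corollary 7 therefore comes from the decay of the edges.

## 7. Computing the distributions

Step 2 can be carried out by sampling. Given $\eta\in(0,1)$, average $w(g)$ over $\lceil m^4\ln(2m^2/\eta)\rceil$ fresh independent Gaussian vectors at each call. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every coordinate is estimated to within $m^{-2}$ on each of the first $m$ calls. Theorem 2 tolerates this error.

The work between two calls thus consists of polynomially many minimizations of explicit smooth convex functions over a polytope, and a linear program. We treat these as solved exactly and do not analyze their bit complexity.

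## 8. The margins of HoldBoost

To demand a margin $\vartheta\in[0,1)$, define $K_t$ by the inequalities $z_s\cdot w\le\vartheta$. It is now empty exactly when some convex combination has margin greater than $\vartheta$ on every example.

The analysis uses the edges only through the inequality $z_t\cdot(p_t-w)\ge\gamma_t$ for $w\in K_t$, together with $\gamma_t\le1$. Hence, if the $t$-th edge is at least $\vartheta+\gamma_t$, Theorem 2 and Corollary 3 yield a vote of margin greater than $\vartheta$ under the same conditions on $\gamma$.

## 9. Conclusions and future work

On a finite sample, the examples that a booster would give up on can be held instead, provided that they are somewhat fewer than the calls already made. For small non-increasing edges and at most $m^{1-\varepsilon}$ calls, this gives the asymptotically exact stopping threshold, and one adaptive algorithm attains it.

The result is asymptotic. Our error term decays only like $(\ln m)^{-1/8}$, and we make no claim about practical sample sizes. We have not determined the threshold when many edges are large, or when large edges arrive late in the run. The lower bound uses confidence-rated hypotheses, and it would be good to know whether binary hypotheses give the same threshold. Finally, we would like an algorithm with the same guarantee whose iterations are as cheap as those of AdaBoost.

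## Appendix

### A. *Proof of Lemma 5*

Write $R=R_j$, $A=A_j$ and $n=n_j$. For $n\le t\le u$, let $f_t(g)=\min_{K_t}F_g$, where $F_g$ is formed with this $R$ and $A$. Let $w_t(g)$ be a minimizer. The hypotheses are fixed at their realized values, and expectations are over an independent standard Gaussian $g$.

The function $f_t$ is concave and Lipschitz, so it is differentiable almost everywhere. At a point of differentiability, every minimizer satisfies

$$\frac{\partial f_t}{\partial g(i)}=-\frac{w_t(g)(i)}{\sqrt\ell}\qquad(i\in A).\tag{8}$$

This determines the minimizer on $A$. Part 2 of Lemma 1 determines it off $A$. Thus $w_t(g)$ is almost surely unique.

For $n<t\le u$, put $D_t(g)=f_t(g)-f_{t-1}(g)\ge0$ and $d_t(g)=w_{t-1}(g)-w_t(g)$. Since $z_t\cdot w_t(g)\le0$,

$$\gamma_t\le z_t\cdot p_t\le\mathbb E\,[z_t\cdot d_t]+\frac1m.\tag{9}$$

*Examples that are not held.* The point $w_t(g)$ lies in $K_{t-1}$, over which $w_{t-1}(g)$ minimizes $F_g$. First-order optimality and part 2 of Lemma 1 give $D_t\ge\frac12\big(\sum_{i\notin A}|d_t(i)|\big)^2$. Hence

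$$\mathbb E\sum_{i\notin A}z_t(i)d_t(i)\le\sqrt{2\,\mathbb ED_t}.$$

*Held examples.* Let $Z_t=\sum_{i\in A}z_t(i)g(i)$, a centered Gaussian of variance at most $|A|$. By (8) and Gaussian integration by parts,

$$\mathbb E\sum_{i\in A}z_t(i)d_t(i)=\sqrt\ell\;\mathbb E\sum_{i\in A}z_t(i)\frac{\partial D_t}{\partial g(i)}=\sqrt\ell\;\mathbb E[Z_tD_t].$$

Put $\mu_t=\sqrt\ell\;\mathbb E[|Z_t|D_t]$. Then (9) gives $\gamma_t\le\sqrt{2\,\mathbb ED_t}+\mu_t+1/m$. For non-negative numbers, $c\le x+y$ implies $c^2\le x^2+2cy$. Therefore

$$\sum_t\gamma_t^2\le2\,\mathbb E\sum_tD_t+2\sum_t\gamma_t\mu_t+2,\tag{10}$$

where we used $\gamma_t\le1$ and $u<m$.

*Summing over the epoch.* Suppose that $X_1,X_2,\dots$ are at most $m$ centered Gaussians of variance at most $v>0$, with any dependence. Since $\mathbb Ee^{X_k^2/(4v)}\le\sqrt2$, Jensen's inequality gives

$$\mathbb E\max_kX_k^2\le4v\ln(\sqrt2\,m)\le6v\ell.\tag{11}$$

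Let $r=\min_{K_u}R$. By Lemma 4, $r\le\rho_j\le2\sqrt\ell$. The increments telescope:

$$\sum_tD_t=f_u-f_n\le\frac{r^2}2+\frac{2\|g\|_\infty}{\sqrt\ell}.$$

By (11), the $L^2$ norm of this sum is at most $r^2/2+5\le3\ell$. In particular, the first term on the right of (10) is at most $r^2+10$.

For the second term, Cauchy–Schwarz and (11) give

$$\sum_t\mu_t\le\sqrt\ell\;\mathbb E\Big[\max_t|Z_t|\sum_tD_t\Big]\le\sqrt\ell\cdot\sqrt{6|A|\ell}\cdot3\ell\le8\ell^2\sqrt{|A|}.$$

We have $|A|\le n/\ell^5$ and $\gamma_t\le2\sqrt{\ell/t}$ with $t>n$, so $\gamma_t\sqrt{|A|}\le2/\ell^2$. It follows that $\sum_t\gamma_t\mu_t\le16$. The right side of (10) is thus at most $r^2+10+32+2$. □

### B. *Proof of Theorem 6*

We first construct a small set whose convex hull contains a given box. Random sign polytopes were studied, up to constant factors, by Giannopoulos and Hartzoulaki (2002); we need the sharp constant in the exponent. The passage from a box to an oracle lower bound is the shattering argument of Srebro and Sridharan (2012).

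We use the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989) in the following form. There is an absolute constant $C$ such that, for $0<p\le1/2$, some subset of $\{-1,1\}^n$ of size at most $C(n/p)\ln(1/p)$ meets every closed half-space that contains at least a fraction $p$ of $\{-1,1\}^n$.

**Lemma 8.** *For each $v\in[0,1/2]^n$ there is a set $X\subseteq\{-1,1\}^n$ whose convex hull contains $\prod_t[-v_t,v_t]$ and which satisfies*

$$\ln|X|\le\ln n+\tfrac12(1+\|v\|_\infty^2)\|v\|_2^2+O(1+\|v\|_2).$$

We prove the lemma after deducing the theorem. Set

$$\eta=\frac{\varepsilon^2}2,\qquad k=\lceil1/\eta\rceil,\qquad\delta=\frac{\varepsilon^2}{128k}.$$

Call an index $t$ *large* if $\gamma_t>\delta$, and *small* otherwise. Put $\gamma'_t=\gamma_t/(1-\gamma_t)$ for small $t$, and $\gamma'_t=0$ for large $t$. Then $\gamma'_t\le2\delta$ and

$$\Lambda_m(\gamma')\le\frac{1-\varepsilon}{1-\delta}\le1-\frac\varepsilon2.$$

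*Step 1: decomposing the profile.* For $n\le T$, let $B_n$ be the set of vectors in $\mathbb R^T$ supported on the first $n$ coordinates and having Euclidean norm at most $\sqrt{2\ln(m/n)}$. The convex hull $B$ of these sets has support function

$$H(\alpha)=\max_n\sqrt{2\ln(m/n)}\,\Big(\sum_{t\le n}\alpha_t^2\Big)^{1/2}.$$

Definition (2) gives $\alpha\cdot\gamma'\le\Lambda_m(\gamma')H(\alpha)$ for every $\alpha\in\mathbb R^T$. Hence $\gamma'\in(1-\varepsilon/2)B$.

For $j=1,\dots,k$, let $N_j=\min\{T,\lfloor m^{j\eta}\rfloor\}$ and $L_j=\ln(m/N_j)\ge\varepsilon\ell$. Every $n\le T$ satisfies $n\le N_j\le nm^\eta$ for some $j$. For that $j$ we have $\ln(m/n)\le(1+\varepsilon/2)L_j$, so $B_n\subseteq(1+\varepsilon/4)B_{N_j}$. Consequently,

$$\gamma'=\sum_{j=1}^k\lambda_ju_j,\qquad u_j\in B_{N_j},\quad\lambda_j\ge0,\quad\sum_j\lambda_j\le1-\frac\varepsilon4.$$

We may assume $u_j\ge0$: take absolute values, and then shrink each coordinate to restore equality. It follows that $\lambda_j\|u_j\|_\infty\le2\delta$. Now put

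$$\lambda'_j=\frac{\lambda_j+\varepsilon/(8k)}{1-\varepsilon/8},\qquad v_j=\frac{\lambda_j}{\lambda'_j}\,u_j.$$

Then $\sum_j\lambda'_j\le1$ and $\gamma'=\sum_j\lambda'_jv_j$. Moreover,

$$\|v_j\|_2\le(1-\varepsilon/8)\sqrt{2L_j},\qquad\|v_j\|_\infty\le16k\delta/\varepsilon=\varepsilon/8.$$

*Step 2: the examples.* Apply Lemma 8 to the first $N_j$ coordinates of $v_j$, and pad the resulting points with zeros to obtain $X_j\subseteq\{-1,0,1\}^T$. Then

$$\ln|X_j|\le\ln N_j+(1-\varepsilon/8)L_j+O(\sqrt\ell)\le(1-\varepsilon^2/8)\ell+O(\sqrt\ell).$$

Let $X=\bigcup_jX_j$. Its convex hull contains the box of every $v_j$, and therefore contains $\prod_t[-\gamma'_t,\gamma'_t]$.

An example consists of a point $x\in X$ together with a sign $b_t$ for each large index $t$. All labels are $+1$. There are at most $|X|\,2^{\delta\ell}\le m$ examples when $m$ is large. Repeat some of them to obtain exactly $m$.

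*Step 3: the weak learner.* For each $t$ and each sign $s$, define

$$z_t^s(x,b)=\begin{cases}\gamma_t+s(1-\gamma_t)x_t&\text{if }t\text{ is small},\\(1+sb_t)/2&\text{if }t\text{ is large}.\end{cases}$$

These functions take values in $[-1,1]$, and $(z_t^++z_t^-)/2\ge\gamma_t$ on every example. For any submitted distribution, one of the two therefore has edge at least $\gamma_t$. The weak learner returns it. Let $s_t$ be the sign chosen.

By Step 2, some distribution on $X$ has mean $(-s_t\gamma'_t)_{t\le T}$. Extend it to a distribution $w^*$ on the examples by fixing $b_t=-s_t$ for all large $t$. Then $z_t^{s_t}\cdot w^*=0$ for every $t$. Every linear combination of the returned hypotheses has average margin zero under $w^*$, so none is consistent. □

**Proof of Lemma 8:** By separation, it suffices that $X$ meet every half-space

$$H_\beta=\Big\{x:\beta\cdot x\ge\sum_t|\beta_t|v_t\Big\},\qquad\beta\ne0.$$

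We bound the uniform measure $P(H_\beta)$ from below. By symmetry assume $\beta\ge0$. Let $Q$ make the coordinates independent with means $v_t$, and put $Y=\beta\cdot(x-v)$.

Under $Q$, the fourth moment of $x_t-v_t$ is $(1+3v_t^2)/(1-v_t^2)\le3$ times its squared variance. Thus $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Since $\mathbb EY=0$, Cauchy–Schwarz yields

$$Q(H_\beta)\ge\frac{(\mathbb E|Y|/2)^2}{\mathbb EY^2}\ge\frac1{12}.$$

Under $Q$, the variable $\ln(dQ/dP)=\sum_t\ln(1+v_tx_t)$ has mean

$$M=\sum_t\sum_{r\ge1}\frac{v_t^{2r}}{2r(2r-1)}\le\tfrac12(1+\|v\|_\infty^2)\|v\|_2^2.$$

Its variance is $\sum_t(1-v_t^2)\operatorname{artanh}^2v_t\le\frac43\|v\|_2^2$. By Chebyshev's inequality it exceeds $M+6\|v\|_2$ with probability at most $1/27$. Therefore

$$P(H_\beta)\ge\Big(\frac1{12}-\frac1{27}\Big)e^{-M-6\|v\|_2}\ge\frac1{24}e^{-M-6\|v\|_2}.$$

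Apply the $\epsilon$-net theorem with $p$ equal to the last expression. □

### C. *Proof of Corollary 7*

Fix $\theta\in(0,1)$ and let $T=\lfloor m^\theta\rfloor$. We compute the limit of $\Lambda_m(\gamma_1,\dots,\gamma_T)$. For $u\in[0,\theta]$, define

$$\beta(u)=\begin{cases}(2\theta(1-\theta))^{-1/2}&\text{if }\theta\le1/2,\\[1mm]\max\Big\{\sqrt2,\ \dfrac1{\sqrt2\,(1-u)}\Big\}&\text{if }\theta>1/2.\end{cases}$$

This function is positive, continuous and non-decreasing. Direct integration shows that

$$\int_0^u\beta^2\le\frac1{2(1-u)}.$$

Equality holds at $u=\theta$, and throughout $[1/2,\theta]$ when $\theta>1/2$.

Put $\beta_t=\beta(\ln t/\ell)$, $\alpha_t^*=\beta_t/(\ell\sqrt t)$ and $S_n^*=\sum_{t\le n}(\alpha_t^*)^2$. Comparing sums with integrals gives, uniformly in $n\le T$,

$$\ell S_n^*=\int_0^{\ln n/\ell}\beta^2+o(1),\qquad\alpha^*\cdot\gamma=a\int_0^\theta\beta+o(1).$$

Thus $(1-o(1))\alpha^*$ is feasible in (2), and $\Lambda_m\ge a\int_0^\theta\beta-o(1)$.

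Conversely, let $\alpha$ be feasible and put $S_n=\sum_{t\le n}\alpha_t^2$. By the equality cases above, $S_n\le(1+o(1))S_n^*$ for $n=T$ and for every $n<T$ with $\beta_{n+1}>\beta_n$. Summation by parts gives

$$\sum_t\frac{\alpha_t^2}{\beta_t}=\frac{S_T}{\beta_T}+\sum_{n<T}S_n\Big(\frac1{\beta_n}-\frac1{\beta_{n+1}}\Big)\le(1+o(1))\sum_t\frac{\beta_t}{\ell^2t}.$$

By the inequality of arithmetic and geometric means,

$$\alpha\cdot\gamma\le\frac a2\sum_t\Big(\frac{\beta_t}{\ell t}+\frac{\ell\alpha_t^2}{\beta_t}\Big)\le a\int_0^\theta\beta+o(1).$$

We conclude that

$$\lim_{m\to\infty}\Lambda_m=\begin{cases}a\sqrt{\dfrac\theta{2(1-\theta)}}&\text{if }\theta\le1/2,\\[3mm]\dfrac a{\sqrt2}\big(1-\ln(2(1-\theta))\big)&\text{if }\theta\ge1/2.\end{cases}$$

This limit is strictly increasing in $\theta$ and equals $1$ at $\theta=\theta(a)$. The profile is non-increasing and bounded by $1/2$, and only boundedly many of its entries exceed any fixed $\delta$. Corollary 3 therefore shows that $\lfloor m^\theta\rfloor$ calls suffice for large $m$ when $\theta>\theta(a)$. Theorem 6 shows that they do not suffice when $\theta<\theta(a)$. □
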